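# A Sharp Dimension-Free Uniform Strong Law for Moments Weighted by Lipschitz Radial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ take values in a separable Hilbert space, let $K$ be Lipschitz with compact support, and let $Eg(X,Y)^2<\infty$. Almost surely, for large $n$, the sample mean of $K\big(\frac{|X-x|}{h}\big)\big(\frac{X-x}{h}\big)^{\otimes s}g(X,Y)$ is within $C\{v[\log(eV/v)+\log\log n]/n\}^{1/2}$ of its expectation, simultaneously for all $x$ and all $h>0$. Here $v$ is the sum of the sample and population second moments of $g$ inside the window, and $V$ is the same sum over the whole space. The constant depends on neither the dimension nor the distribution, and the order is already attained on the real line. For the underlying finite-sample inequality, the Lipschitz condition is necessary away from the origin. The proof rests on a local form of the contraction principle.

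## 1 Introduction

Suppose that $(X_1,Y_1),(X_2,Y_2),\ldots$ are independent copies of $(X,Y)$, where $X$ lies in a separable real Hilbert space $H$. Write $E_n$ for the sample mean, and let $g=g(X,Y)$ be square integrable. In its simplest case, our main result (Proposition 2) says the following. If $K$ is Lipschitz and vanishes on $[1,\infty)$, then with probability at least $1-2e^{-t}$,

$$\Big|(E_n-E)K\big(\tfrac{|X-x|}{h}\big)g\Big|\leqslant C\sqrt{\frac{v\,[\log(eV/v)+t]}{n}}\qquad\text{for all }x\in H,\ h>0,\tag{1.1}$$

where $v=(E_n+E)g^21\{|X-x|<h\}$ and $V=(E_n+E)g^2$. The constant depends only on $K$. Thus uniformity over all windows costs no more in infinitely many dimensions than in one. The result extends to moments of every order and to the Gaussian kernel.

Laws of this kind allow a bandwidth to be chosen from the data separately at each point. Schulman and Ruppert (1998) prove one on the line, with rate $(nh)^{-1/2}(\log n)^{1/2}$, for bounded densities and kernels of bounded variation. For bounded densities on $\mathbb R^d$, Giné and Guillou (2002) obtain the correct logarithm, and Einmahl and Mason (2005) obtain it uniformly in $h$. Kim et al. (2019) allow singular distributions. Giné and Koltchinskii (2006) and Portier (2026) give bounds that adapt to the local variance or mass. All of these works use polynomial covering numbers or Vapnik–Chervonenkis classes, whose parameters grow with $d$. For functional covariates, the rates of Ferraty et al. (2010) involve the metric entropy of the set over which $x$ ranges. The earlier results do cover some kernels and spaces that ours do not, and Section 5 shows that restrictions on both are needed for (1.1).

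The usual source of dimension-free bounds is the contraction principle (Ledoux and Talagrand, 1991), which takes no account of how few observations a window contains. We prove a version that does (Proposition 1). If Lipschitz functions of a norm-bounded linear predictor vanish outside a fraction $p$ of the sample, their Gaussian complexity is at most $C\sqrt{p\log(e/p)}$, even though that part of the sample varies with the predictor. Srebro, Sridharan and Tewari (2010) localize smooth losses at the price of powers of $\log n$. Guédon and Rudelson (2007) treat powers of linear functionals, and we follow them in chaining with the uniform convexity of the ball. The closest result we know is that of Larsen and Schalburg (2025), who obtain the order $\sqrt{p\log(e/p)}$, by a different method, for a one-sided comparison of classification error with margin error.

Section 2 develops the general theory, and Section 3 applies it to kernels. Section 4 derives deterministic rates and an oracle inequality for a local bandwidth selector. Section 5 treats sharpness.

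## 2 Local bounds and uniform strong laws

Throughout, $\gamma_1,\gamma_2,\ldots$ are independent standard normal variables, and $C$ denotes a constant that may change from line to line. For $0\leqslant v\leqslant V$ and $t\geqslant0$, put

$$\Lambda_t(v,V)=\sqrt{v[\log(eV/v)+t]},\qquad \ell(p)=\Lambda_0(p,1)=\sqrt{p\log(e/p)},$$

with $\Lambda_t(0,V)=0$. Both $\Lambda_t^2$ and $\Lambda_t$ are jointly concave and nondecreasing in $(v,V)$.

We use two standard facts about centered Gaussian processes. By the Sudakov–Fernique inequality, a process with larger $L^2$ increments has a larger expected supremum. By Gaussian concentration, if $Z=\sup_\theta|S_\theta|$ and $ES_\theta^2\leqslant\sigma^2$, then $P(Z>EZ+\sigma u)\leqslant e^{-u^2/2}$. In particular, the maximum of $M$ such suprema has mean at most $\max EZ+C\sigma\sqrt{\log(eM)}$.

The following property takes the place of a bound on covering numbers.

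**Definition 1.** Let $(f_\theta,W_\theta)$ be a countable family of pairs of measurable functions with $f_\theta^2\leqslant W_\theta\leqslant1$. The family is *well-localized*, with constant $C_0$, if

$$E\sup\Big\{\Big|\sum_i\gamma_i\sqrt{\nu_i}\,f_\theta(z_i)\Big|:\ \frac p2<\sum_i\nu_iW_\theta(z_i)\leqslant p\Big\}\leqslant C_0\,\ell(p)$$

for all points $z_1,\ldots,z_m$, all positive weights $\nu_i$ with sum 1, and all $p\in\{1,\frac12,\frac14,\ldots\}$. An empty supremum is 0.

A well-localized family obeys a self-normalized uniform law. The use of Jensen's inequality in the proof follows Panchenko (2003); see also Portier (2026). The reverse submartingale argument is classical (Pollard, 1984).

**Lemma 1.** *Let $(f_\theta,W_\theta)$ be well-localized. The constants below depend only on $C_0$.*

*(a) Given points $z_i$ and reals $g_i$, put $v_\theta=\sum g_i^2W_\theta(z_i)$ and $V=\sum g_i^2$. There is a random variable $Z\geqslant0$ with $P(Z>u)\leqslant e^{-u^2/2}$ such that*

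$$\Big|\sum_i\gamma_ig_if_\theta(z_i)\Big|\leqslant C_1\big[\Lambda_0(v_\theta,V)+Z\sqrt{v_\theta}\big]\quad\text{for all }\theta.$$

*(b) Let $Eg(X,Y)^2<\infty$, $N\geqslant1$ and $t>0$. With probability at least $1-2e^{-t}$, for all $n\geqslant N$ and all $\theta$,*

$$|(E_n-E)f_\theta(X)g|\leqslant CN^{-1/2}\Lambda_t\big((E_n+E)W_\theta(X)g^2,\ (E_n+E)g^2\big).$$

*Proof.* (a) Discard the terms with $g_i=0$, absorb signs into the $\gamma_i$, and scale so that $V=1$. Let $Z_j$ be the supremum in Definition 1 for $\nu_i=g_i^2$ and $p=2^{-j}$, and set

$$Z=\sup_{j\geqslant0}\big(2^{j/2}Z_j-(C_0+2)\sqrt{j+1}\big)_+ .$$

The variances in $Z_j$ are at most $2^{-j}$, so

$$P(Z>u)\leqslant\sum_j\exp\{-(u+2\sqrt{j+1})^2/2\}\leqslant e^{-u^2/2}.$$

If $2^{-j-1}<v_\theta\leqslant2^{-j}$, then $j+1\leqslant2\log(e/v_\theta)$, and the claim follows. If $v_\theta=0$, the sum vanishes.

(b) For two distributions $\mu,\mu'$ of the pair, write $v_\theta=(\mu+\mu')W_\theta g^2$ and $V=(\mu+\mu')g^2$. With $\kappa=1/(C_1\sqrt{2\pi})$, define

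$$\Xi(\mu,\mu')=\sup_{\theta,\ \lambda>0}\Big\{\lambda\big[\kappa\sqrt N\,|(\mu-\mu')f_\theta g|-\Lambda_0(v_\theta,V)\big]-\lambda^2v_\theta\Big\}.$$

This function is convex in $(\mu,\mu')$. Let $P$ be the law of $(X,Y)$, let $P_n$ be the empirical law, and let $P_N'$ come from an independent sample. Jensen's inequality gives $Ee^{\Xi(P_N,P)}\leqslant Ee^{\Xi(P_N,P_N')}$.

Exchanging the $i$th observations of the two samples changes neither $v_\theta$ nor $V$. We may therefore multiply the $i$th term of $(P_N-P_N')f_\theta g$ by an independent random sign. By Jensen's inequality again, replacing the signs by $\sqrt{\pi/2}\,\gamma_i$ can only increase the expectation. Now apply (a) to each sample, obtaining variables $Z$ and $Z'$. The square bracket is at most $\frac12(Z+Z')\sqrt{v_\theta}$, so the supremum is at most $(Z^2+Z'^2)/8$. Since $Ee^{Z^2/4}\leqslant2$, and likewise for $Z'$, we get $Ee^{\Xi(P_N,P)}\leqslant2$.

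By convexity, $e^{\Xi(P_n,P)}$, $n\geqslant N$, is a reverse submartingale for the symmetric $\sigma$-fields. Doob's inequality shows that $\sup_{n\geqslant N}\Xi(P_n,P)\leqslant t$ with probability at least $1-2e^{-t}$. On that event, optimizing over $\lambda$ gives

$$\kappa\sqrt N\,|(E_n-E)f_\theta g|\leqslant\Lambda_0(v_\theta,V)+2\sqrt{tv_\theta}.\qquad∎$$

We now need a supply of well-localized families. We build them from linear functionals on a Euclidean ball, starting from a known approximation theorem.

**Theorem 1** (Talagrand (2014), Section 4.1; Pajor and Tomczak-Jaegermann (1986)). *Let $\|\cdot\|$ be any norm on a finite-dimensional Euclidean space with standard Gaussian vector $\Gamma$. There are sets $T_k$ of at most $2^{2^k}$ points such that, for every $y$ in the Euclidean unit ball,*

$$\sum_{k\geqslant0}2^k\min_{y'\in T_k}\|y-y'\|^2\leqslant C\,(E\|\Gamma\|)^2,$$

*where $C$ is absolute.*

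This combines two results. Talagrand's theorem on 2-convex balls bounds the functional $\gamma_{2,2}$ of the ball, in any second norm, by $C\sup_k2^{k/2}e_k$, where the $e_k$ are its entropy numbers in that norm (see also van Handel, 2018). The dual Sudakov inequality bounds this supremum by $CE\|\Gamma\|$.

For the rest of the section, $G$ is a finite-dimensional Euclidean space, $L\geqslant1$, and $\nu_1,\ldots,\nu_m$ are positive with sum 1. The maps $A_i:G\to\mathbb R^2$ are linear, with Hilbert–Schmidt norm $\|A_i\|_{HS}\leqslant1$. Constants may depend on $L$, and on the exponent $r$ introduced below.

The next lemma approximates $A_iw$ at every scale. The important feature is that its failures, summed over *all* scales, have weight $O(p)$.

**Lemma 2.** *Let $0<p\leqslant1$. On $\{w\in G:|w|\leqslant L\}$ there are maps $w\mapsto(\pi_k,\eta_k)\in G\times(0,\infty)$, $k\geqslant0$, the $k$th taking at most $\exp(C2^k)$ values, with the following property. If*

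$$d_{ik}=|A_i(w-\pi_k)|,\qquad\delta_k=\eta_k^{-2}\sum_i\nu_id_{ik}^2\,1\{d_{ik}>\eta_k\},$$

*then for every $w$,*

$$\sum_k2^k\eta_k^2\leqslant C\log(e/p),\qquad\sum_k\delta_k\leqslant Cp.\tag{2.1}$$

*Proof.* By scaling, take $L=1$. Put $Q=\lceil2\log_2(2/p)\rceil\geqslant2$, $\Sigma=\sum\nu_iA_i^*A_i$, and $\|y\|_\Sigma^2=\sum\nu_i|A_iy|^2$. After projecting onto the range of $\Sigma$, we may assume that $\Sigma$ is nonsingular. Its eigenvalues $\sigma_1^2\geqslant\sigma_2^2\geqslant\cdots$, continued by zeros, have sum at most 1.

Let $G_l$ be spanned by the eigenvectors with indices in $[2^l,2^{l+1})$, and put $a_l=2^{l/2}\sigma_{2^l}$. Then $\sum a_l^2\leqslant2$, and $\|y\|_\Sigma\leqslant2^{-l/2}a_l|y|$ on $G_l$. Group these spaces into blocks

$$\bar G_b=\bigoplus_{bQ\leqslant l<(b+1)Q}G_l,\qquad b\geqslant0,$$

and ignore blocks of dimension zero. Let $w_l$ and $\bar w_b$ be the components of $w$. Let $\rho_l$ be the least member of $\{1,\frac12,\ldots,2^{-l}\}$ that is at least $|w_l|$. Define $\bar\rho_b\in\{1,\frac12,\ldots,2^{-b}\}$ from $|\bar w_b|$ in the same way. Then $\sum\rho_l^2\leqslant6$ and $\sum\bar\rho_b^2\leqslant6$.

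Call block $b$ *near* $k$ if $|b-\lfloor k/Q\rfloor|\leqslant1$, and *far* otherwise. We define $\pi_k$ one component at a time.

(a) *Far blocks.* Every $G_l$ in a far block has $|l-k|>Q$. If $l>k$, approximate $w_l$ by 0. If $l<k$, approximate it within $2^{l-k}\rho_l$, using a net of the ball of radius $\rho_l$ in $G_l$ with at most $(3\cdot2^{k-l})^{2^l}$ points. The logarithm of the number of outcomes is at most

$$\sum_{l<k}\big[\log(l+1)+2^l\log(3\cdot2^{k-l})\big]\leqslant C2^k.$$

The total error $y_k$ from far blocks satisfies

$$2^{k/2}\|y_k\|_\Sigma\leqslant\alpha_k:=\sum_{l:\,|l-k|>Q}2^{-|l-k|/2}a_l\rho_l .$$

By the Cauchy–Schwarz inequality, $\sum_k\alpha_k\leqslant C2^{-Q/2}\leqslant Cp$.

(b) *Near blocks.* Let $\tau_b$ be the trace of $\Sigma$ on $\bar G_b$, so that $\sum\tau_b\leqslant1$. Give $\bar G_b$ the norm

$$\|y\|_b=\Big(\tau_b^{-1}\sum_i\nu_i|A_iy|^Q\Big)^{1/Q}.$$

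Let $\Gamma$ be standard Gaussian on $\bar G_b$. Since $E|A_i\Gamma|^2\leqslant1$,

$$E|A_i\Gamma|^Q\leqslant(Q\,E|A_i\Gamma|^2)^{Q/2}\leqslant Q^{Q/2}E|A_i\Gamma|^2,$$

and hence $E\|\Gamma\|_b\leqslant\sqrt Q$. Take the sets $T_{bk}$ given by Theorem 1 for this norm, and approximate $\bar w_b$ by a nearest point of $\bar\rho_bT_{bk}$. The errors $y_{bk}$ satisfy $\sum_{b,k}2^k\|y_{bk}\|_b^2\leqslant CQ$. The blocks near $k$ have at most $[(k+2)2^{2^k}]^3$ joint outcomes.

(c) *Thresholds.* Let $\eta_k$ be the least number $2^j\sqrt Q$, with integer $j\geqslant-k$, such that

$$\eta_k^2\geqslant2^{-k}\alpha_k\quad\text{and}\quad\eta_k\geqslant8\|y_{bk}\|_b\ \text{ for all $b$ near $k$}.$$

It takes at most $k+C$ values, and $\sum2^k\eta_k^2\leqslant CQ$. This proves the first half of (2.1).

The vector $w-\pi_k$ is the sum of $y_k$ and at most three errors $y_{bk}$. Considering the one with the largest image under $A_i$, we find

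$$d_{ik}^21\{d_{ik}>\eta_k\}\leqslant16|A_iy_k|^2+16\sum_{b\text{ near }k}(\eta_k/4)^{2-Q}|A_iy_{bk}|^Q .$$

Therefore $\delta_k\leqslant16\alpha_k+2^{-Q}\sum_{b\text{ near }k}\tau_b$. A block is near at most $3Q$ values of $k$, so $\sum\delta_k\leqslant Cp+3Q2^{-Q}\leqslant Cp$. ∎

The approximations of Lemma 2 will reveal, stage by stage, which observations matter for a given $w$. This leads to a Gaussian process that is linear in $w$ along each branch of a tree. In the next lemma, cells at different stages count as distinct even when they are equal as sets.

**Lemma 3.** *Let $T\subset\{|w|\leqslant L\}$ be finite, and let $\mathcal A_0,\ldots,\mathcal A_J$ be successively finer partitions of $T$ with $\log|\mathcal A_k|\leqslant C2^k$. Write $k(c)$ for the stage of a cell $c$. Attach to each cell a linear map $B_c$ from $G$ to a Euclidean space, a point $\pi_c\in G$, a number $\eta_c>0$, and an independent standard Gaussian vector $\Gamma_c$. Suppose that, for some $p'>0$ and $q\geqslant1$ and for every $w\in T$,*

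$$\sum_{c\ni w}2^{k(c)}\eta_c^2\leqslant q,\qquad\sum_{c\ni w}\|B_c\|_{HS}^2\leqslant p',\qquad\sum_{c\ni w}\eta_c^{-2}|B_c(w-\pi_c)|^2\leqslant p'.$$

*Then $U_w=\sum_{c\ni w}\langle\Gamma_c,B_c(w-\pi_c)\rangle$ satisfies $E\max_TU_w\leqslant C\sqrt{p'q}$.*

*Proof.* Put $\lambda=\sqrt{p'/q}$, $\mu_c=1/(\lambda\eta_c^2)$, and

$$D_c(y)=\langle\Gamma_c,B_c(y-\pi_c)\rangle-\mu_c|B_c(y-\pi_c)|^2 .$$

Let $M_c$ be the maximum over $y\in G$ of $-\lambda|y|^2+\sum D_{c'}(y)$, where $c'$ runs over $c$ and its ancestors. Let $\Delta_c$ be $M_c$ minus the corresponding maximum for the parent of $c$. At stage 0, the parent's objective is taken to be $-\lambda|y|^2$.

Fix $c$, drop its subscript, and condition on the Gaussian vectors of its ancestors. If $y^*$ maximizes the parent's objective, strong concavity gives

$$\Delta\leqslant\max_y\big[D(y)-\lambda|y-y^*|^2\big].$$

Let $y^\circ$ minimize the quadratic $\mu|B(y-\pi)|^2+\lambda|y-y^*|^2$, and put $z=B(y^\circ-\pi)$. At $y^\circ+u$, this quadratic is at least $\mu|z|^2+\langle u,(\mu B^*B+\lambda)u\rangle$. Maximizing over $u$, we obtain

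$$\Delta\leqslant\langle\Gamma,z\rangle-\mu|z|^2+\tfrac14\big\langle\Gamma,B(\mu B^*B+\lambda)^{-1}B^*\Gamma\big\rangle\leqslant\langle\Gamma,S\Gamma\rangle .$$

Here $S=\Pi/(4\mu)+\frac14B(\mu B^*B+\lambda)^{-1}B^*$, and $\Pi$ projects onto the span of $z$. The matrix $S$ is nonnegative definite, does not depend on $\Gamma$, and satisfies

$$\|S\|\leqslant\frac1{2\mu},\qquad\operatorname{tr}S\leqslant\frac1{4\mu}+\frac{\|B\|_{HS}^2}{4\lambda}.$$

Since $Ee^{a\gamma_1^2}\leqslant e^{2a}$ for $0\leqslant a\leqslant\frac14$, we have $Ee^{\mu\Delta/2}\leqslant e^{\mu\operatorname{tr}S}$. Thus

$$\chi_c=\frac{\mu_c}2\Big(\Delta_c-\frac{\|B_c\|_{HS}^2}{2\lambda}\Big)$$

satisfies $Ee^{\chi_c}\leqslant e^{1/4}$. By a union bound, $Z=\max_c2^{-k(c)}(\chi_c)_+$ has $EZ\leqslant C$.

Finally, sum the $\Delta_c$ along the branch of $w$, and evaluate the last objective at $y=w$. This gives

$$U_w\leqslant\sum_{c\ni w}\Delta_c+\lambda L^2+\frac{p'}\lambda\leqslant\frac{3p'}{2\lambda}+2Z\lambda q+\lambda L^2,$$

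and the result follows. ∎

We can now prove the local contraction principle. We use the convention $0^0=1$.

**Proposition 1.** *Let $r\geqslant1$ and $0<p\leqslant1$. Let $\psi_i:\mathbb R^2\to[0,1]$ be 1-Lipschitz, and let $F_i:\mathbb R^2\to\mathbb R$ satisfy*

$$|F_i|\leqslant\psi_i^r,\qquad|F_i(u)-F_i(u')|\leqslant L\max\{\psi_i(u),\psi_i(u')\}^{r-1}|u-u'|.\tag{2.2}$$

*Put $W_i=\psi_i^{2r-2}1\{\psi_i>0\}$. If $T\subset G$ and every $w\in T$ has $|w|\leqslant L$ and $\sum_i\nu_iW_i(A_iw)\leqslant p$, then*

$$E\sup_{w\in T}\Big|\sum_i\gamma_i\sqrt{\nu_i}\,F_i(A_iw)\Big|\leqslant C(r,L)\sqrt{p\log(e/p)} .$$

*Proof.* We may take $T$ finite. Apply Lemma 2, and let $\mathcal A_k$ partition $T$ according to the values of $(\pi_j,\eta_j)_{j\leqslant k}$. Then $\log|\mathcal A_k|\leqslant C2^k$. When $w$ is fixed, we write $\psi_i$ and $W_i$ for the values at $A_iw$.

(a) *Estimated weights.* Put $\hat\psi_{ik}=\psi_i(A_i\pi_k)$, so that $|\hat\psi_{ik}-\psi_i|\leqslant d_{ik}$. Define $\omega_{i,-1}=0$ and

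$$\omega_{ik}=\max_{j\leqslant k}\hat\psi_{ij}^{\,2r-2}\,1\{\hat\psi_{ij}>2\eta_j\},\qquad v_k=\sum_i\nu_i(\omega_{ik}-\omega_{i,k-1}).$$

These quantities are constant on cells of $\mathcal A_k$. If $d_{ij}\leqslant\eta_j$ for every $j$, then $\omega_{ik}\leqslant4^{r-1}W_i$ for every $k$. The other indices have total weight at most $\sum\delta_j$, and $\omega_{ik}\leqslant1$ always. Hence

$$\sum_kv_k\leqslant Cp.\tag{2.3}$$

(b) *Unresolved indices.* Call $i$ *unresolved* at stage $k\geqslant-1$ if $W_i>(3/2)^{2r-2}\omega_{ik}$. Once an index is resolved, it stays so. If $i$ is unresolved at a stage $k\geqslant0$, then

$$0<\psi_i\leqslant3\max(\eta_k,d_{ik}),\tag{2.4}$$

because a larger $\psi_i$ would give $\hat\psi_{ik}>\frac23\psi_i>2\eta_k$. By (2.1), both $\eta_k$ and $d_{ik}$ tend to 0. So there is a stage $J$ at which all indices are resolved for all $w\in T$.

Let $R_k^2$ be the sum of $\nu_i\psi_i^{2r}$ over the indices unresolved at stage $k$. Then $R_{-1}^2\leqslant p$ and $R_J=0$. Let $u_j$ be the sum of $\nu_iW_i$ over the indices whose last unresolved stage is $j$, so that $\sum u_j\leqslant p$. Since $\psi_i^{2r}=W_i\psi_i^2$ and $W_i\leqslant1$, inequality (2.4) gives

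$$R_k^2\leqslant9\sum_{j\geqslant k}\eta_j^2(u_j+\delta_j),\qquad k\geqslant0.$$

By the Cauchy–Schwarz inequality and (2.1),

$$\sum_{k\geqslant0}2^{k/2}R_{k-1}\leqslant\sqrt p+C\sum_{j\geqslant0}2^{j/2}\eta_j\sqrt{u_j+\delta_j}\leqslant C\ell(p).\tag{2.5}$$

(c) *Two comparison processes.* For $c\in\mathcal A_k$, $0\leqslant k\leqslant J$, let $(\pi_c,\eta_c)$ be the common value of $(\pi_k,\eta_k)$ on $c$, and put

$$B_cy=\Big(\sqrt{\nu_i(\omega_{ik}-\omega_{i,k-1})}\,A_iy\Big)_{i\leqslant m}.$$

Then $\|B_c\|_{HS}^2\leqslant v_k$, and $|B_c(w-\pi_c)|^2\leqslant\eta_k^2(v_k+\delta_k)$ for $w\in c$. By (2.1), (2.3) and Lemma 3, $E\max U_w\leqslant C\ell(p)$.

With further independent standard normal variables $\gamma_c$, put

$$U_w'=\sum_{c\ni w}R_{k(c)-1}(w)\,\gamma_c .$$

A union bound gives $E\max_c2^{-k(c)/2}|\gamma_c|\leqslant C$. So $E\max U'_w\leqslant C\ell(p)$ by (2.5).

(d) *Comparison of increments.* Let $k\in\{-1,\ldots,J\}$ be the last stage at which $w$ and $w'$ share a cell. Then

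$$E(U_w-U_{w'})^2\geqslant\sum_i\nu_i\omega_{ik}|A_i(w-w')|^2,\qquad E(U'_w-U'_{w'})^2\geqslant R_k(w)^2+R_k(w')^2 .$$

Fix $i$, and suppose without loss of generality that $\psi_i(A_iw)\geqslant\psi_i(A_iw')$. Consider $|F_i(A_iw)-F_i(A_iw')|^2$. It is zero if $\psi_i(A_iw)=0$. Otherwise, by (2.2), it is at most $C\omega_{ik}|A_i(w-w')|^2$ if $i$ is resolved for $w$ at stage $k$, and at most $4\psi_i(A_iw)^{2r}$ if it is not.

Summing over $i$, we see that the increments of $S_w=\sum\gamma_i\sqrt{\nu_i}F_i(A_iw)$ are dominated by those of $C(U_w+U'_w)$. The Sudakov–Fernique inequality gives $E\max S_w\leqslant C\ell(p)$. To finish, take any $w_0\in T$ and note that $E\max|S_w|\leqslant E|S_{w_0}|+2E\max S_w$, where $E|S_{w_0}|\leqslant\sqrt p$. ∎

Proposition 1 also applies outside smoothing. Let $X$ and $w$ lie in the unit ball of $H$, and let $f_w=\psi(\langle w,X\rangle,Y)^2$, where $\psi$ is $[0,1]$-valued and 1-Lipschitz in its first argument. The case $r=2$ shows that $(f_w,f_w)$ is well-localized. Lemma 1 then gives, with probability at least $1-2e^{-t}$,

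$$|(E_n-E)f_w|\leqslant Cn^{-1/2}\Lambda_t\big((E_n+E)f_w,\,2\big)\quad\text{for all }w.$$

For linear predictors, this replaces the powers of $\log n$ in Srebro et al. (2010) by the square root of the logarithm of the inverse risk.

The plan for kernels is now as follows. We cut each window into pieces on which the kernel is a function of two bounded linear functionals, bound each piece by Proposition 1, and finish with Lemma 1.

## 3 Kernel-weighted moments

We first linearize the location-scale family near a point (Lemma 4), then show that the whole family is well-localized (Lemma 5), and then deduce the uniform law (Proposition 2). The assumptions are these.

(A1) The kernel $K:[0,\infty)\to[-1,1]$ is Lipschitz and vanishes on $[1,\infty)$.

(A2) The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, where $X$ takes values in a separable real Hilbert space $H$. The real variable $g=g(X,Y)$ has $Eg^2<\infty$.

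Fix integers $r\geqslant1$ and $s\geqslant0$. With $u=(z-x)/h$, define

$$M_{x,h}(z)=K(|u|)^r\,u^{\otimes s},\qquad W_{x,h}(z)=K(|u|)^{2r-2}\,1\{|u|<1\}.$$

The moment $M_{x,h}$ lies in the Hilbert tensor power $H^{\otimes s}$, with $H^{\otimes0}=\mathbb R$, and $\|\cdot\|$ denotes the norm there. For $r=1$, the weight $W_{x,h}$ is the indicator of the window. For $r=2$, it is the kernel $K^2$ itself.

Let $\theta=(x,h,\zeta)$, where $\zeta$ is a unit vector in $H^{\otimes s}$. Put $f_\theta=\langle M_{x,h},\zeta\rangle$ and $W_\theta=W_{x,h}$. Then $f_\theta^2\leqslant W_\theta\leqslant1$. In this section, constants depend only on $r$, $s$ and the Lipschitz constant of $K$.

**Lemma 4.** *Fix $z_0\in H$ and finitely many points $z_i$, $i\in I$. There are a finite-dimensional Euclidean space $G$ and linear maps $A_i:G\to\mathbb R^2$ with $\|A_i\|_{HS}\leqslant1$ that have the following property. Whenever $|x-z_0|\leqslant5h$ and $\max_I|z_i-z_0|\leqslant6h$, there is $w_\theta\in G$ with $|w_\theta|\leqslant C$ and*

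$$A_iw_\theta=\big(|u_i|,\ \langle u_i^{\otimes s},\zeta\rangle\big)\quad\text{for all }i\in I,\qquad u_i=(z_i-x)/h .$$

*Proof.* Translate so that $z_0=0$, put $\rho=\max_I|z_i|$, and read $0/0$ as 0. By Schoenberg (1938), there is a map $\Phi$ from $H$ to a Hilbert space with

$$\langle\Phi(y),\Phi(z)\rangle=\tfrac12(|y|+|z|-|y-z|).\tag{3.1}$$

Hence $|u_i|=\langle w,\varphi_i\rangle$, where

$$\varphi_i=\Big(1,\frac{|z_i|}\rho,\frac{\Phi(z_i)}{\sqrt\rho}\Big),\qquad w=\frac1h\big(|x|,\ \rho,\ -2\sqrt\rho\,\Phi(x)\big).$$

Here $|\varphi_i|^2\leqslant3$ and $|w|^2\leqslant25+36+120$.

Next, the operator $O(a,y)=(\rho y-ax)/h$ from $\mathbb R\oplus H$ to $H$ has norm at most 8, and it sends $(1,z_i/\rho)$ to $u_i$. So $\langle u_i^{\otimes s},\zeta\rangle=\langle w',\varphi_i'\rangle$, where $\varphi_i'=(1,z_i/\rho)^{\otimes s}$ and $w'=(O^{\otimes s})^*\zeta$. Here $|\varphi'_i|^2\leqslant2^s$ and $|w'|\leqslant8^s$.

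Take $G=\operatorname{span}\{\varphi_i\}\oplus\operatorname{span}\{\varphi_i'\}$ and

$$A_i(y,y')=(3+2^s)^{-1/2}\big(\langle y,\varphi_i\rangle,\langle y',\varphi_i'\rangle\big).$$

Let $w_\theta$ be the projection of $(3+2^s)^{1/2}(w,w')$ onto $G$. ∎

No single linearization serves all locations and bandwidths. We therefore count windows by their mass, which avoids any reference to the dimension.

**Lemma 5.** *Under (A1), every countable subfamily of $(f_\theta,W_\theta)$ is well-localized with constant $C$.*

*Proof.* Fix points $z_i$, weights $\nu_i$, and $p=2^{-j}$. Write $\nu(I)=\sum_{i\in I}\nu_i$, and consider only those $\theta$ with $p/2<\sum\nu_iW_\theta(z_i)\leqslant p$.

(a) *Anchors.* Let $\rho_i$ be the least radius for which $\{i':|z_{i'}-z_i|\leqslant\rho_i\}$ has weight at least $p/2$. Go through these sets in order of increasing radius, and keep each one that is disjoint from all those already kept. Call the centers of the kept sets *anchors*. There are at most $2/p$ of them.

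The window of $\theta$ has weight more than $p/2$. So it contains some $z_i$, and $\rho_i\leqslant2h$. The set centered at $z_i$ meets a kept set of no larger radius. Hence some anchor $z_a$ has $|z_a-x|\leqslant5h$, and we assign one such anchor to $\theta$. The set $I^*=\{i:|z_i-z_a|\leqslant6h\}$ contains every index in the window.

(b) *Pieces.* For each anchor, fix an ordering of the indices by distance from it. For $0\leqslant y\leqslant1$, let $I_a(y)$ be the shortest initial segment of weight at least $y$. Put $y_l=2^{-l}\lfloor2^l\nu(I^*)\rfloor$. Since $I^*$ is an initial segment, the sets $I_a(y_l)$ increase to $I^*$. Thus $I^*$ is the disjoint union of

$$D_j=I_a(y_j),\qquad D_l=I_a(y_l)\setminus I_a(y_{l-1})\quad(l>j).$$

For $l>j$ we have $\nu(D_l)\leqslant\nu(I^*)-y_{l-1}\leqslant2^{1-l}$. Consequently, for every $l\geqslant j$,

$$\sum_{i\in D_l}\nu_iW_\theta(z_i)\leqslant\min(1,2^{1-l}).\tag{3.2}$$

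The piece $D_l$ is determined by the pair $(a,y_l)$, which takes at most $2^{j+1}(2^l+1)\leqslant4^{l+1}$ values.

(c) *Summation.* Fix $l$ and a value of $(a,y_l)$ for which $D_l$ is nonempty. Lemma 4, with $z_0=z_a$ and $I=D_l$, applies to all $\theta$ that produce this value. Let $\tilde K=K/\max(1,\operatorname{Lip}K)$. For $i\in D_l$, put

$$\psi_i(t_1,t_2)=|\tilde K(|t_1|)|,\qquad F_i(t_1,t_2)=\tilde K(|t_1|)^r\max\{-1,\min(t_2,1)\},$$

and let $\psi_i$, $F_i$ and $A_i$ vanish for other $i$. Then (2.2) holds with constant $r+1$. For $i\in D_l$, the value $f_\theta(z_i)$ is a fixed multiple of $F_i(A_iw_\theta)$, and $W_i(A_iw_\theta)\leqslant W_\theta(z_i)$.

By (3.2) and Proposition 1, the supremum of $|\sum_{i\in D_l}\gamma_i\sqrt{\nu_i}f_\theta(z_i)|$ over these $\theta$ has mean at most $C2^{-l/2}\sqrt{l+1}$. The variances are at most $2^{1-l}$. By Gaussian concentration, a bound of the same form holds for the maximum over all values of $(a,y_l)$. Summing over $l\geqslant j$ gives $C2^{-j/2}\sqrt{j+1}\leqslant C\ell(p)$. ∎

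Our main result follows. Write

$$v_n(x,h)=(E_n+E)W_{x,h}(X)g^2,\qquad V_n=(E_n+E)g^2 .$$

**Proposition 2.** *Assume (A1) and (A2). There is a constant $C$, depending only on $r$, $s$ and the Lipschitz constant of $K$, for which the following hold.*

*(a) Let $N\geqslant1$ and $t>0$. With probability at least $1-2e^{-t}$, for all $n\geqslant N$, all $x\in H$ and all $h>0$,*

$$\big\|(E_n-E)M_{x,h}(X)g\big\|\leqslant C\sqrt{\frac{v_n(x,h)}N\Big[\log\frac{eV_n}{v_n(x,h)}+t\Big]} .\tag{3.3}$$

*(b) With probability 1, for all sufficiently large $n$, all $x\in H$ and all $h>0$,*

$$\big\|(E_n-E)M_{x,h}(X)g\big\|\leqslant C\sqrt{\frac{v_n(x,h)}n\Big[\log\frac{eV_n}{v_n(x,h)}+\log\log n\Big]} .$$

*(c) Both statements also hold, with $C=C(s)$, for the Gaussian kernel, that is, for $M_{x,h}=e^{-|u|^2}u^{\otimes s}$ and $W_{x,h}=e^{-|u|^2}$.*

*Proof.* (a) Lemmas 5 and 1(b), applied to countable dense sets of $x$, $h$ and $\zeta$, give (3.3) on a dense set of pairs $(x,h)$. Approach an arbitrary $(x,h)$ by pairs $(x',h')$ from this set with $h'+|x'-x|\leqslant h$. Then $M_{x',h'}\to M_{x,h}$ and $W_{x',h'}\to W_{x,h}$ pointwise and boundedly, so (3.3) passes to the limit.

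(b) Take $N=2^k$ and $t=2\log k$ in (a), use the bound for $2^k\leqslant n<2^{k+1}$, and apply the Borel–Cantelli lemma.

(c) Let $M^\circ$, $W^\circ$ and $v_n^\circ$ correspond to $K(a)=(1-a^2)_+$ and $r=1$. Direct integration gives

$$M_{x,h}=\int_0^\infty y^{1+s/2}M^\circ_{x,h\sqrt y}\,e^{-y}dy,\qquad W_{x,h}=\int_0^\infty W^\circ_{x,h\sqrt y}\,e^{-y}dy .$$

Inequality (3.3) holds for $M^\circ$ at all bandwidths at once, so we may integrate it. By the Cauchy–Schwarz inequality and the concavity of $\Lambda_t^2$,

$$N\|(E_n-E)M_{x,h}g\|^2\leqslant C\int_0^\infty\Lambda_t^2\big(v_n^\circ(x,h\sqrt y),V_n\big)e^{-y}dy\leqslant C\Lambda_t^2\big(v_n(x,h),V_n\big).$$

This is (3.3), and (b) follows from it as before. ∎

## 4 Rates and local bandwidths

Under moment conditions, the random normalization can be replaced by the mass of the window. Let $\phi(x,h)\leqslant1$ be any upper bound for $EW_{x,h}(X)$ when $r\geqslant2$ or the kernel is Gaussian. When $r=1$, let it be any upper bound for $P(|X-x|<2h)$.

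**Corollary 1.** *In the setting of Proposition 2, suppose that $E(g^2\mid X)\leqslant\sigma^2$ and $g\in L^\alpha$ for some $2<\alpha\leqslant\infty$. With probability 1,*

$$\|(E_n-E)M_{x,h}(X)g\|=O\Big(\sqrt{\phi\,[\log(e/\phi)+\log\log n]/n}\Big),\qquad\phi=\phi(x,h),$$

*uniformly over all $(x,h)$ with $n\phi(x,h)\geqslant n^{2/\alpha}\log n$.*

*Proof.* Put $\mathcal K=(1-|u|/2)_+^2$ if $r=1$, and $\mathcal K=W_{x,h}$ in the other cases. Then $W_{x,h}\leqslant4\mathcal K$ and $E\mathcal K\leqslant\phi$. Also, $\mathcal K$ is either Gaussian or the square of a Lipschitz kernel, so Proposition 2 applies to it with $\mathcal K$ as its own weight.

Let $N=2^k\leqslant n<2N$. Put $\tau=N^{1/\alpha}$, or $\tau=1+\|g\|_\infty$ if $\alpha=\infty$. Almost surely, $\max_{i\leqslant2N}|g(X_i,Y_i)|\leqslant\tau$ for large $k$. Let $\tilde g=\min(g^2/\tau^2,1)$, $a=E_n\mathcal K\tilde g$ and $a'=E\mathcal K\tilde g$.

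Apply (3.3) to $\tilde g$ with $t=\log N$, and note that $\tilde g^2\leqslant\tilde g$. Almost surely, for large $k$ and all $(x,h)$, either $a+a'\leqslant1/N$ or

$$a-a'\leqslant C\sqrt{(a+a')\log N/N}.$$

In both cases $a\leqslant3a'+C\log N/N$. Therefore, in the stated range,

$$E_n\mathcal Kg^2=\tau^2a\leqslant3\sigma^2\phi+C\tau^2\log N/N=O(\phi).$$

Thus $v_n=O(\phi)$ uniformly, and $V_n=O(1)$. Proposition 2(b) and the monotonicity of $\Lambda_t$ finish the proof. ∎

For a bounded density on $\mathbb R^d$, we may take $\phi$ to be a multiple of $h^d$ when $h$ is small. For the kernels considered here, the corollary then recovers the rate of Schulman and Ruppert (1998) when $d=1$, and that of Einmahl and Mason (2005) when $g$ is bounded.

We turn to local bandwidth selection. Let $x_1,\ldots,x_n$ be arbitrary points of $H$, and let $Y_i=m(x_i)+\sigma\gamma_i$, with $\sigma$ known. Suppose that $K$ satisfies (A1) and is nonnegative and nonincreasing. Put

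$$N_h(x)=\sum_iK^2\big(\tfrac{|x_i-x|}h\big),\qquad\hat m_h(x)=N_h(x)^{-1}\sum_iK^2\big(\tfrac{|x_i-x|}h\big)Y_i .$$

Fix $t>0$. With the constant $C_1$ of Lemma 1 for $r=2$ and $s=0$, define

$$b_h(x)=\max_{|x_i-x|<h}|m(x_i)-m(x)|,\qquad\rho_h(x)=C_1\sigma\,\frac{\sqrt{\log(en/N_h(x))}+\sqrt{2t}}{\sqrt{N_h(x)}} .$$

For each $x$, let $\mathcal H(x)$ be any nonempty finite set of bandwidths with $N_h(x)>0$. Following the method of Goldenshluger and Lepski (2011), let $\hat h(x)$ minimize $\hat b_h+\rho_h$ over $\mathcal H(x)$, where

$$\hat b_h=\max_{h'\in\mathcal H(x),\ h'\leqslant h}\big(|\hat m_h-\hat m_{h'}|-2\rho_{h'}\big)_+ .$$

**Corollary 2.** *In this Gaussian regression model, with probability at least $1-e^{-t}$,*

$$|\hat m_{\hat h(x)}(x)-m(x)|\leqslant4\min_{h\in\mathcal H(x)}\{b_h(x)+\rho_h(x)\}\quad\text{for all }x\in H.$$

*Proof.* By Lemmas 5 and 1(a), and by continuity of the noise sums in $(x,h)$, with the stated probability $|\hat m_h-m|\leqslant b_h+\rho_h$ whenever $N_h>0$. As $h$ grows, $b_h$ is nondecreasing and $\rho_h$ is nonincreasing. Hence $\hat b_h\leqslant2b_h$, and so $\hat b_{\hat h}+\rho_{\hat h}\leqslant2b_h+\rho_h$ for every $h\in\mathcal H(x)$.

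If $\hat h<h$, the error is at most $b_h+\rho_{\hat h}\leqslant3b_h+\rho_h$. If $\hat h\geqslant h$, it is at most $\hat b_{\hat h}+2\rho_h+|\hat m_h-m|\leqslant3b_h+4\rho_h$. ∎

Neither the dimension nor the number of candidate bandwidths enters the penalty $\rho_h$.

## 5 Sharpness

Both logarithms in Proposition 2(b) are needed, even for $g=1$ and $X$ uniform on $[0,1]$. For $h=n^{-a}$ with $0<a<1$, the supremum over $x$ has exact order $\sqrt{h\log(1/h)/n}$ (Stute, 1982). For a fixed window, the law of the iterated logarithm applies. Our last result concerns the kernel, the normalization and the space.

**Proposition 3.**

*(a) Let $K$ be any bounded Borel function on $[0,\infty)$. Suppose that there is a $C$ such that, for all $n$, all $d$ and all distributions on $\mathbb R^d$,*

$$\sup_{x,h}\big|(E_n-E)K(|X-x|/h)\big|\leqslant Cn^{-1/2}\tag{5.1}$$

*with positive probability. Then $K$ is Lipschitz on $[\epsilon,\infty)$ for every $\epsilon>0$. In particular, a bounded Borel kernel that vanishes on $[1,\infty)$ and is Lipschitz near 0 satisfies (1.1) if and only if it is Lipschitz.*

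*(b) Let $\mathcal K=(1-|X-x|^2/h^2)_+^\beta$ with $\beta>0$. There is a $C$ such that*

$$\sup_{x,h}\big|\sqrt{E_n\mathcal K}-\sqrt{E\mathcal K}\big|\leqslant C\sqrt{\log(en)/n}$$

*with probability at least $\frac12$, for all $n$, all $d$ and all distributions on $\mathbb R^d$, if and only if $\beta\geqslant2$.*

*(c) For $s=0$, Proposition 2 remains true when $H$ is a separable $L^q$ space with $1\leqslant q\leqslant2$. Inequality (3.3) fails in the sequence space $\ell^q$ for every $2<q<\infty$.*

*Proof.* All the negative statements use one example. Let $X$ be uniform on the basis vectors $\mathbf e_1,\ldots,\mathbf e_{2n}$. Whatever the sample, some set $S$ of exactly $n$ basis vectors contains it. Put

$$x=\delta\Big(\sum_{\mathbf e_j\in S}\mathbf e_j-\sum_{\mathbf e_j\notin S}\mathbf e_j\Big),\qquad0\leqslant\delta<1 .$$

The vectors in $S$ are at a common distance $a$ from $x$, and the others are at a common distance $b\geqslant a$. Hence

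$$(E_n-E)K(|X-x|/h)=\tfrac12\big[K(a/h)-K(b/h)\big].\tag{5.2}$$

(a) In the Euclidean norm, $a^2=1+2n\delta^2-2\delta$ and $b^2=1+2n\delta^2+2\delta$. At $\delta=(2n)^{-1/2}$ we have $b^2/a^2=(1+\delta)/(1-\delta)\geqslant e^{2\delta}$. So as $\delta$ varies, $\log(b/a)$ takes every value in $[0,(2n)^{-1/2}]$.

Let $0<y<y'$ with $\eta=\log(y'/y)\leqslant2^{-1/2}$, and take $n=\lfloor1/(2\eta^2)\rfloor\geqslant1/(4\eta^2)$. Choose $\delta$ and $h$ so that $a/h=y$ and $b/h=y'$. Then (5.1) and (5.2) give $|K(y)-K(y')|\leqslant4C\log(y'/y)$, which proves the first claim. The second follows from Proposition 2, together with the fact that (1.1) with $g=1$ and $t=1$ implies (5.1).

(b) If $\beta\geqslant2$, then $(1-y^2)_+^{\beta/2}$ is Lipschitz in $y$. Apply (3.3) to this kernel with $r=2$, $s=0$, $g=1$ and $t=2$. With $v=(E_n+E)\mathcal K$, we get

$$\big|\sqrt{E_n\mathcal K}-\sqrt{E\mathcal K}\big|\leqslant\min\Big\{\sqrt v,\ C\sqrt{\log(2e/v)/n}\Big\}\leqslant C\sqrt{\log(en)/n}.$$

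For the converse, take $\delta=(2n)^{-1/2}$ and $h=b$ in the example. Then

$$E_n\mathcal K=2E\mathcal K=[2\delta/(1+\delta)]^\beta\geqslant\delta^\beta .$$

The square roots differ by at least $(1-2^{-1/2})(2n)^{-\beta/4}$, which forces $\beta\geqslant2$.

(c) When $s=0$, Section 3 uses only the normed space structure of $H$, its separability, and the representation (3.1). That representation also holds in $L^q$ for $1\leqslant q\leqslant2$ (Schoenberg, 1938).

For $q>2$, use the $\ell^q$ norm in the example, with $\delta=(2n)^{-1/q}$. Then

$$b^q\leqslant2^q+1,\qquad b^q-a^q=(1+\delta)^q-(1-\delta)^q\geqslant2q\delta .$$

It follows that $1-a/b\geqslant[1-(a/b)^q]/q\geqslant2\delta/(2^q+1)$. For $K(y)=(1-y)_+$ and $h=b$, the deviation (5.2) is at least $(2n)^{-1/q}/(2^q+1)$, which is not $O(n^{-1/2})$. ∎

Thus bounded variation, which suffices on the line, gives way to Lipschitz continuity when the dimension is unrestricted. The uniform kernel fails (1.1). The Epanechnikov kernel satisfies (1.1), but cannot serve as its own normalizing weight. The biweight, triweight and Gaussian kernels can.
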